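\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\title{Clustering Can Be Perturbation Robust on All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mis}{\mathrm{mis}}

\begin{document}
\maketitle

\begin{abstract}
The distances given to a clustering algorithm are rarely exact, so small errors in them should have a small effect on the output. Ackerman and Moore showed that no reasonable deterministic algorithm has this property on all inputs, and most positive results assume that the data is well clusterable.

We show that a randomized algorithm needs no such assumption. We give an $O(n^2\log n)$-time constant-factor approximation for metric $k$-median and $k$-means that returns exactly $k$ clusters and is robust on every input. If all distances are perturbed by factors of up to $1+\epsilon$, independently of the random seed, then any given pair of points is joined or separated with probability $O(\epsilon)$. The constant does not depend on $n$, $k$ or the data. Any given point changes its center with probability $O(\epsilon\log k)$, and the logarithm is necessary.

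For every fixed $k\ge2$, we also determine the price of robustness. The threshold for robustness independent of $n$ is approximation ratio $2$ for $k$-median, and $2^p$ for sums of $p$-th powers of distances. Between ratio $1$ and the threshold, the best possible sensitivity is $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

A clustering is computed from measured or heuristically defined distances, and another measurement would give slightly different values. A user would like to know that the clusters do not depend on such accidents. Ackerman and Moore~\cite{AM} asked when this can be guaranteed. They showed that perturbation robustness is unattainable as a property of a reasonable deterministic algorithm, and that it can be recovered as a property of well-clusterable data. This leaves the user in a difficult position, since it is usually not known in advance whether the data is clusterable.

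The obstacle for deterministic algorithms is that a function with finitely many values must jump somewhere. A randomized algorithm can put its jumps in random places, but it is far from clear that this is enough. A perturbation moves all $\binom n2$ distances at once. In greedy and iterative methods, one changed decision can affect every later one. The limit of $k$ clusters also ties together distant parts of the data, because a center gained in one place must be given up in another. One could expect the effect of a perturbation to grow with the number of points or clusters.

Our main result, Theorem~\ref{thm:main}, is that it need not grow with either. We give a constant-factor approximation for $k$-median and $k$-means, in arbitrary metric spaces, under which a $(1+\epsilon)$-perturbation changes the relation between any two points with probability $O(\epsilon)$. Perturbation robustness is therefore available as a property of an algorithm, for the same perturbations and the same distance between clusterings as in~\cite{AM}. For the more demanding measure that counts the points changing clusters, the algorithm achieves $O(\epsilon\log k)$. Theorem~\ref{thm:logk} shows that no constant-factor approximation does better.

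We then ask how much accuracy must be given up. For each fixed $k\ge2$, Theorems~\ref{thm:below} and~\ref{thm:threshold} locate a sharp threshold. For $k$-median, every approximation ratio above $2$ is compatible with robustness independent of the size of the data. At every ratio below $2$, perturbations by a factor of $1+O(1/\log n)$ can force a constant fraction of all pairs to change. This obstruction is not computational: for fixed $k$ the optimum can be found in polynomial time, and the lower bound applies to algorithms of any running time.

\subsection{Previous work}

The question in~\cite{AM} comes from the axiomatic study of clustering, whose best-known result is Kleinberg's impossibility theorem~\cite{Kleinberg}. A large literature following Bilu and Linial~\cite{BL} assumes that the optimal solution survives perturbation and then computes it~\cite{ABS,BalcanLiang,AMM}. Those results concern special inputs. Carlsson and M\'emoli~\cite{CM} proved that the single-linkage dendrogram is stable on all inputs, but its cut into $k$ clusters is not.

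The closest work is that of Ahmadian et al.~\cite{Resilient}, who introduced resilient $k$-clustering. They also use randomization to obtain similar outputs on close metrics, for $k$-center, $k$-median and $k$-means. To our knowledge, their worst-case guarantees allow more than $k$ centers. Data summaries with the same kind of resilience are constructed in~\cite{Coresets}. Our notion of robustness is a version of the Lipschitz continuity of algorithms studied by Kumabe and Yoshida~\cite{KY}, with the size of a perturbation measured by its largest relative change. Sensitivity to the deletion of a point~\cite{YI,Li} is a different question. The exponential mechanism~\cite{MT} gives a generic bound of $O(\epsilon k\log n)$ in our setting, in time $n^{O(k)}$. We know of no earlier constant-factor approximation with exactly $k$ clusters whose robustness is independent of $n$ and $k$, even with unlimited running time.

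Our algorithm draws on several known ideas. Mettu and Plaxton~\cite{MP} showed that a single ranking of the points can supply good centers for every $k$. Ranking by density times the distance to a point of higher priority is the density-peaks heuristic~\cite{RL}. Random orders and random labels were used for facility location by Meyerson~\cite{Meyerson} and Czumaj et al.~\cite{CGJKV}, and constant-factor approximations with exactly $k$ centers were recently obtained in constantly many parallel rounds~\cite{CJJLW}. Stabilizing a choice with exponential noise is standard~\cite{KV}, and our treatment of a random threshold adapts an argument from priority sampling~\cite{DLT}. The lower bounds are similar in spirit to those for soft maxima~\cite{EMMZ} and random metric partitions~\cite{Bartal}. The ingredient we add is a ranking whose scores are Lipschitz in the distances and still give a constant approximation ratio.

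\section{Definitions and notation}

Let $X$ be a set of $n$ points. A \emph{dissimilarity function} $d$ on $X$ is symmetric, zero on the diagonal, and positive elsewhere. It is a \emph{metric} if it satisfies the triangle inequality. We write $d(x,S)=\min_{z\in S}d(x,z)$.

A \emph{$k$-clustering} $C=\{C_1,\dots,C_k\}$ partitions $X$ into $k$ nonempty sets. We assume $k<n$, since $k=n$ is trivial. Fix a real number $p\ge1$ throughout, and let
\[
\cost(C)=\sum_{i=1}^k\ \min_{c\in C_i}\ \sum_{x\in C_i}d(x,c)^p .
\]
The least cost of a $k$-clustering is denoted by $\OPT$. It equals $\min_{|S|=k}\sum_x d(x,S)^p$. The case $p=1$ is $k$-median, called $k$-medoids in~\cite{AM}. The case $p=2$ is $k$-means with centers taken from the data. In Euclidean space, this is within a factor of $2$ of the usual cost with centroids.

We compare clusterings in two ways. The \emph{Hamming distance} $\Delta(C,C')$ is the fraction of the $\binom n2$ pairs that share a cluster in exactly one of $C$ and $C'$. The \emph{misclassification distance} is
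\[
\mis(C,C')=\min_\pi\frac1n\sum_{i=1}^k|C_i\setminus C'_{\pi(i)}|,
\]
where $\pi$ ranges over permutations. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $p$. Exponential random variables have mean $1$. Running times count operations on real numbers, and ties that have probability zero are ignored.

\begin{definition}[Randomized clustering function]
A \emph{randomized clustering function} $\F$ maps $(X,d,k)$ and a random seed $\omega$ to a $k$-clustering $\F_\omega(X,d,k)$. The distribution of $\omega$ does not depend on $d$. We call $\F$ a \emph{$\rho$-approximation} if $\E\,\cost(\F_\omega(X,d,k))\le\rho\cdot\OPT$ for every metric $d$.
\end{definition}

\section{Perturbation robustness as a property of a randomized algorithm}

We use the multiplicative perturbations of~\cite{AM}.

\begin{definition}[$\alpha$-perturbation]
For $\alpha>1$, a dissimilarity function $d'$ is an \emph{$\alpha$-perturbation} of $d$ if $\alpha^{-1}d(x,y)\le d'(x,y)\le\alpha\, d(x,y)$ for all $x,y\in X$.
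\end{definition}

Given $d$ and $d'$, we write $C=\F_\omega(X,d,k)$ and $C'=\F_\omega(X,d',k)$ for the two outputs with the same seed.

\begin{definition}[Sensitivity]
For given $n$ and $k$, the \emph{sensitivity} of $\F$ is the least $L$ such that $\E\,\Delta(C,C')\le L\ln\alpha$ whenever $d$ and $d'$ are metrics and $d'$ is an $\alpha$-perturbation of $d$.
\end{definition}

If the sensitivity is at most $L$ for all $n$ and $k$, then $\F$ satisfies the $(\alpha,\delta)$-perturbation robustness of~\cite{AM} in expectation, for every $\delta>0$ and every $\alpha<e^{\delta/L}$.

The perturbation may be chosen adversarially, but without knowledge of the seed. This restriction cannot be removed. Following~\cite{AM}, take two metrics on three points on which a deterministic function with $k=2$ gives different outputs. Somewhere on the segment between them, an arbitrarily small perturbation changes two of the three pairs. For the same reason we do not impose the three-body rule of~\cite{AM}, which dictates the output even in a near tie. We use the approximation ratio as the test of a reasonable algorithm.

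We first establish two limits that hold in spite of randomization. Section~\ref{sec:positive} shows that both are tight.

\subsection{Impossibility theorem for near-optimal clustering functions}

The following construction offers many competing ways to split the data in two. A ratio below $2^p$ forces the algorithm to commit to a few of them. The perturbation then makes those few slightly worse, while leaving the distribution of the input unchanged.

\begin{theorem}\label{thm:below}
Fix $k\ge2$ and $1\le\rho<2^p$. There is $\delta>0$ such that the following holds for all large $n$. For every $\rho$-approximation, there are metrics $d,d'$ on $n$ points such that $d'$ is a $(1+O(1/\log n))$-perturbation of $d$ and $\E\,\Delta(C,C')\ge\delta$. In particular, the sensitivity is $\Omega(\log n)$. The constants depend only on $k$, $p$ and $\rho$.
\end{theorem}

\begin{proof}
Set
\[
\gamma=\frac{2^p-\rho}{kp2^{p-1}}\le1,\qquad \tau=\frac{\gamma^2}4,\qquad \theta=\frac\tau2 .
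\]
Let $m$ be a power of two with $\sqrt n/2<m\le\sqrt n$, and let $N$ be the largest multiple of $m$ that is at most $n-2m$. Designate $2m$ points as hubs $f_1^\pm,\dots,f_m^\pm$, and let $Y$ be a set of $N$ other points. Repeating the columns of a Hadamard matrix gives pairwise orthogonal vectors $\chi_1,\dots,\chi_m\in\{\pm1\}^Y$. For $g\in[0,1]^m$, let
\[
d(x,f_i^\pm)=2\mp g_i\chi_i(x)\qquad(x\in Y),
\]
and give all other pairs distance $2$. Every triangle has a side of length $2$ and two sides in $[1,3]$, so $d$ is a metric.

Let $D=\lfloor\ln m/(2\ln(1/\theta))\rfloor=\Theta(\log n)$. Consider the walk on $\{0,1/D,\dots,1\}$ that moves up with probability $\theta$ and down with probability $1-\theta$, staying in place if the move would leave the set. It is reversible, and its stationary probability at $j/D$ is proportional to $(\theta/(1-\theta))^j$. The stationary probability of $1$ is therefore at least $\theta^D/2\ge1/(2\sqrt m)$. Draw the $g_i$ independently from the stationary distribution, and obtain each $g_i'$ from $g_i$ by one independent step. The metric $d'$ defined by $g'$ is a $(1+1/D)$-perturbation of $d$.

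For a clustering $C$, define
\[
W_i(C)=\frac1{N^2}\sum_{A\in C}\Big(\sum_{x\in A\cap Y}\chi_i(x)\Big)^2,
\qquad \phi_i(C)=\max\{W_i(C)-\tau,\,0\}.
\]
Bessel's inequality, applied to the indicator of each $A\cap Y$, gives $\sum_iW_i(C)\le1$. Expanding the squares gives $|W_i(C)-W_i(C')|\le (n/N)^2\Delta(C,C')\le2\Delta(C,C')$.

Let $W$ be the largest $W_i(C)$ with $g_i>0$, or $0$ if there is no such $i$. If the center of a cluster $A$ is not a hub, then $A$ costs at least $2^p(|A\cap Y|-1)$. If it is a hub, then the inequality $(2-s)^p\ge2^p-p2^{p-1}s$ shows that $A$ costs at least $2^p|A\cap Y|-p2^{p-1}N\sqrt W$. Hence
\[
\cost(C)\ge2^p(N-k)-kp2^{p-1}N\sqrt W .
\]
With probability $1-o(1)$ some $g_i$ equals $1$, and then every point of $Y$ is at distance $1$ from $\{f_i^+,f_i^-\}$. Since all distances are at most $3$, we have $\E\,\OPT\le(1+o(1))N$. The approximation guarantee now gives $\E\sqrt W\ge\gamma-o(1)$. So $\E W\ge3\tau$ for large $n$, and
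\[
\E\sum_i\phi_i(C)\one\{g_i>0\}\ge2\tau .
\]

Let $J=\{i:g'_i<g_i\}$. Given $g$ and the seed, which determine $C$, each $i$ with $g_i>0$ lies in $J$ with probability $1-\theta$. Given $g'$ and the seed, which determine $C'$, each $i$ lies in $J$ with probability at most $\theta$, by reversibility. Therefore
\[
\E\sum_{i\in J}\big(\phi_i(C)-\phi_i(C')\big)\ge2\tau(1-\theta)-\theta\ge\tau .
\]
At most $1/\tau$ indices have $\phi_i(C)>0$, so the sum is always at most $2\Delta(C,C')/\tau$. Thus $\E\,\Delta(C,C')\ge\tau^2/2$, and the same holds for some fixed pair $g,g'$.
\end{proof}

\subsection{Impossibility theorem for many clusters}

When all clusters are small, any two clusterings are close in Hamming distance. The misclassification distance remains informative in that case. Under this measure, some dependence on $k$ is unavoidable at every constant approximation ratio.

\begin{theorem}\label{thm:logk}
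Let $D=\lfloor\log_2k\rfloor\ge20$ and $n\ge20k$. For every $\rho$-approximation, there are metrics $d,d'$ on $n$ points such that $d'$ is a $(1+40\rho^{1/p}/D)$-perturbation of $d$ and $\E\,\mis(C,C')\ge2/15$.
\end{theorem}

\begin{proof}
Give each point an independent uniform string in $\{0,1\}^D$. Let $h(x,y)$ be the fraction of coordinates in which the strings of $x$ and $y$ differ. Flip one independent uniformly random coordinate of each string, and define $h'$ from the new strings. With $\eta=\rho^{-1/p}/20$, set $d=\eta+h$ and $d'=\eta+h'$ off the diagonal. These are metrics, and $|h-h'|\le2/D$ gives the stated perturbation factor. There are at most $k$ different strings, so $\OPT\le n\eta^p$.

Let $\nu$ be the distribution of the pair $(x,y)$, where $x$ is uniform in $X$ and $y$ is uniform in the cluster of $C$ containing $x$. Define $\nu'$ from $C'$ in the same way. Both marginals of $\nu$ are uniform. The triangle inequality through the cluster centers and Jensen's inequality give
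\[
\E\sum_{x,y}\nu(x,y)h(x,y)\le2\,\E\big[(\cost(C)/n)^{1/p}\big]\le2\rho^{1/p}\eta=\frac1{10}.
\]
For $x\ne y$, we have $h'(x,y)>h(x,y)$ if the two flips are in distinct coordinates on which the strings agreed. Given the original strings and the seed, this fails with probability at most $2h(x,y)+1/D$. The diagonal has $\nu$-measure $k/n$. Hence
\[
\E\,\nu(\{h'\le h\})\le\frac15+\frac1D+\frac kn\le\frac3{10}.
\]
By symmetry, $\E\,\nu'(\{h\le h'\})\le3/10$. It follows that $\E\sum_{x,y}\min\{\nu(x,y),\nu'(x,y)\}\le3/5$.

Number the clusters so that the identity permutation attains $\mis(C,C')$. Let $a_i=|C_i\cap C_i'|$ and $b_i=|C_i\cup C_i'|$, so that $\sum_i(a_i+b_i)=2n$. Then
\[
\sum_{x,y}\min\{\nu(x,y),\nu'(x,y)\}\ge\frac1n\sum_i\frac{a_i^2}{b_i}\ge\frac1n\sum_i(2a_i-b_i)=1-3\,\mis(C,C').
\]
So $\E\,\mis(C,C')\ge2/15$, and the same holds for some fixed pair $d,d'$.
\end{proof}

\section{Perturbation robustness on all data}\label{sec:positive}

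\subsection{Perturbation robustness at a constant approximation ratio}

The algorithm gives every point a score and opens centers at the $k$ highest scores, after a little noise is added. The scores are built from distances using only order statistics and a bounded number of products and quotients. This is what keeps a perturbation from being amplified.

Give each $x\in X$ an independent uniform \emph{time} $t_x\in(0,1)$. Let
\[
r_x(j,s)=\text{the $j$-th smallest value of $d(x,z)$ over the points $z\ne x$ with $t_z<s$},
\]
or $\infty$ if there are fewer than $j$ such points. Thus $r_x(1,t_x)$ is the distance to the nearest earlier point, and $r_x(j,1)$ is the distance to the $j$-th nearest neighbor.

The earliest point of a cluster of $N$ points has time about $1/N$. For this point, $r_x(1,t_x)^p/t_x$ estimates the cost of leaving the cluster without a center. The estimate can be too small for two reasons. There may be a long chain of nearby points with similar times, each relying on the next to be a center. Or all points of a large cluster may happen to be late. We correct for these with the factors
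\[
K_x=\max_{j\ge1}\ \min\left\{j,\ \frac{r_x(1,t_x/2)}{r_x(j,t_x)}\right\},
\qquad
M_x=\max_{a\ge2}\ \min\left\{a,\ \frac{r_x(1,t_x/a)}{r_x(\lceil a^2/t_x\rceil,1)}\right\}.
\]
Here $j$ and $a$ are integers, terms with an infinite denominator are omitted, and the value $1$ is included in each maximum. The \emph{score} of $x$ is
\[
v_x=t_x^{-1/p}\,r_x(1,t_x)\,K_x^2\,M_x^8 .
\]
The earliest point of $X$ has score $\infty$. All other scores are finite and positive.

\begin{definition}[The ranking algorithm]
The seed consists of the times $t_x$, exponential variables $\xi_x$ and $\xi_{xz}$, and uniform variables $u_{xz}\in(0,1)$, for all points $x$ and ordered pairs $(x,z)$. All of these are independent.
\begin{enumerate}
\item Let $S$ be the $k$ points with the largest values of $w_x=v_x\exp(\xi_x/(2p))$.
\item With $\beta=2p+\ln k$, assign each point $x$ to the center $c(x)=z\in S$ that minimizes
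\[
\ln d(x,z)+u_{xz}-\xi_{xz}/\beta .
\]
\end{enumerate}
\end{definition}

Every center is assigned to itself, so there are exactly $k$ clusters. The ranking in step~1 does not depend on $k$.

The analysis uses three lemmas. The first is a standard property of exponential noise.

\begin{lemma}\label{lem:noise}
Let $a_z,a'_z$ be real numbers indexed by a set of size $N$, with $|a_z-a'_z|\le\epsilon$. One index may instead have $a_z=a'_z=+\infty$. Let the $\xi_z$ be independent exponential variables and let $\beta\ge2p$. Let $S$ and $S'$ consist of the $m$ indices with the largest values of $a_z+\xi_z/\beta$ and of $a'_z+\xi_z/\beta$, respectively. Then, for every $z$ and every function $f\ge0$,
\[
\E\big[f(S)\one\{z\in S\setminus S'\}\big]\le2\beta\epsilon\ \E\big[f(S)\one\{z\in S\}\big].
\]
In particular, $\Pr[S\ne S']\le2m\beta\epsilon$. Moreover, $\E\exp(p\max_z\xi_z/\beta)\le(2N)^{2p/\beta}$.
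\end{lemma}

\begin{proof}
For the first claim we may assume that $m<N$ and $a_z<\infty$. Fix all the noise except $\xi_z$, and let $\kappa$ be the $m$-th largest value of $a_y+\xi_y/\beta$ over $y\ne z$. Then $z\in S$ exactly when $a_z+\xi_z/\beta>\kappa$, and on this event $S$ does not depend on $\xi_z$. If $z\notin S'$, then $a_z+\xi_z/\beta\le\kappa+2\epsilon$. By memorylessness, this has conditional probability at most $1-e^{-2\beta\epsilon}\le2\beta\epsilon$ given $z\in S$. Summing over $z$ with $f=1$ gives the second claim. The third follows from $\E\exp(\max_z\xi_z/2)\le2N$ and Jensen's inequality.
\end{proof}

The next two lemmas are proved in the Appendix. Lemma~\ref{lem:cover} says that there is a high score near every dense region, for any choice of distinct times. Lemma~\ref{lem:moment} says that the correction factors cost little on average.

\begin{lemma}\label{lem:cover}
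Let $d$ be a metric, let $\lambda>0$, and let $S$ contain every $z$ with $v_z>\lambda$. For every $y\in X$ and every integer $1\le m<n$,
\begin{align}
d(y,S)&\le12p\,\lambda\,t_y^{1/p},\label{eq:cover1}\\
d(y,S)&\le(1+mt_y)^3\,r_y(m,1)+204p\,\lambda\,m^{-1/p}.\label{eq:cover2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:moment}
For distinct points $x,y$, define the following function of the times other than $t_x$:
\[
G_{xy}=\sup_{t_x\in(t_y,1)}r_x(1,t_x)\,K_x^2\,M_x^8 .
\]
Then $\E\big[G_{xy}^{2p}\mid t_y=s\big]\lesssim d(x,y)^{2p}$ for every $s\in(0,1)$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $p\ge1$ there is a constant $A_p$ such that, for all $n$ and $k$, the ranking algorithm runs in time $O(n^2\log n)$ and has the following properties. In (a) and (b), $d$ is any dissimilarity function and $d'$ is any $\alpha$-perturbation of it.
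\begin{enumerate}
\item[(a)] Each point has different centers under $d$ and $d'$ with probability at most $(172p+2\ln k)\ln\alpha$. The same bound therefore holds for $\E\,\mis(C,C')$.
\item[(b)] Each pair of points shares a cluster in exactly one of $C$ and $C'$ with probability at most $344p\ln\alpha$. In particular, the sensitivity is at most $344p$.
\item[(c)] On every metric, $\E\,\cost(C)\le A_p\cdot\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Once the distances from $x$ are sorted, $v_x$ can be computed in linear time. This gives the running time. Write $\epsilon=\ln\alpha$, and use primes for the run on $d'$.

\medskip\noindent\emph{Part (a).}
Fix the times. They determine which of the $r_x(j,s)$ are infinite, and each finite one changes by a factor of at most $\alpha$. So $K_x$ and $M_x$ change by factors of at most $\alpha^2$, and $|\ln v_x-\ln v'_x|\le21\epsilon$ for all points but the earliest.

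Fix also the noise of step~2. Apply Lemma~\ref{lem:noise} to step~1, with $f(S)$ the indicator that $x$ chooses $z$ from $S$ under $d$. Summing over $z$ gives $\Pr[c(x)\notin S']\le2\cdot2p\cdot21\epsilon=84p\epsilon$. Let $H_x$ be the event that $c(x)\notin S'$ or $c'(x)\notin S$. By symmetry,
\begin{equation}\label{eq:H}
\Pr[H_x]\le168p\epsilon .
\end{equation}

Let $\tilde c(x)$ be the center that $x$ would choose from $S$ using the distances $d'$. Suppose that $c(x)\ne c'(x)$ and that $H_x$ does not occur. Then both centers lie in $S\cap S'$, and $x$ prefers $c'(x)$ under $d'$. Hence $\tilde c(x)\ne c(x)$. Given $S$ and the $u_{xz}$, Lemma~\ref{lem:noise} with $m=1$ shows that $\tilde c(x)\ne c(x)$ has probability at most $2\beta\epsilon$. Together with~\eqref{eq:H}, this proves the first claim of~(a). For the second, match the clusters that have the same center.

\medskip\noindent\emph{Part (b).}
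For $x\ne y$, consider the event $c(y)=c(x)\ne\tilde c(x)$. It cannot occur if $x\in S$. Fix the whole seed except the variables $(u_{xz})_{z\in X}$. This determines $S$ and $z_0=c(y)$. Next fix $u_{xz}$ for all $z\ne z_0$. For $x\notin S$, each of the events $c(x)=z_0$ and $\tilde c(x)=z_0$ now says that $u_{xz_0}$ is below a threshold, and the two thresholds differ by at most $2\epsilon$. So the event has probability at most $2\epsilon$.

Suppose that $x$ and $y$ are together in $C$ and apart in $C'$. Then one of them changes its center. Outside $H_x\cup H_y$, the event above therefore occurs for $(x,y)$ or for $(y,x)$. The case in which they are together only in $C'$ is symmetric. The total probability is at most $336p\epsilon+8\epsilon\le344p\epsilon$.

\medskip\noindent\emph{Part (c).}
Fix an optimal $k$-clustering, and let $O$ range over its clusters. Call the earliest point $\ell_O$ of $O$ its \emph{leader}, and put
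\[
V_O=\sum_{x\in O}d(x,\ell_O)^p,\qquad T_O=|O|\,t_{\ell_O}.
\]
The leader is uniform in $O$ and independent of $T_O$, and $\Pr[T_O>b]\le e^{-b}$. By the triangle inequality through the optimal centers,
\begin{equation}\label{eq:leaders}
\E\sum_OV_O=\sum_O\frac1{|O|}\sum_{x,y\in O}d(x,y)^p\le2^p\,\OPT .
\end{equation}

For later use, let $S$ consist of the $m$ points with the largest $w_x$, where $k\le m<n$. Let $\lambda$ be the $(m+1)$-st largest $w_x$, and let $Q$ be the number of points of $S$ that are not leaders. We claim that
\begin{equation}\label{eq:charge}
\E[\lambda^pQ]\lesssim\OPT .
\end{equation}

To prove this, take a point $x$ in an optimal cluster $O$ with $N=|O|\ge2$. Fix the whole seed except $t_x$, and let $y$ be the earliest point of $O\setminus\{x\}$. Let $\lambda(t)$ be the $m$-th largest $w_z$ over $z\ne x$ when $t_x=t$. We first check that
\begin{equation}\label{eq:monotone}
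\lambda(t)\le4\lambda(t')\qquad\text{for }t\le t'.
\end{equation}
Let $z\ne x$. Raising $t_x$ from $t$ to $t'$ cannot decrease any $r_z(1,s)$, and it does not change any $r_z(j,1)$. So $r_z(1,t_z)$ and $M_z$ do not decrease. For $j\ge2$, the new value of $r_z(j-1,t_z)$ is at most the old value of $r_z(j,t_z)$, so $K_z$ is at worst halved. Thus $w_z$ falls by a factor of at most $4$, which proves~\eqref{eq:monotone}.

Let $I\subseteq(t_y,1)$ be the set of values of $t_x$ for which $x$ is in $S$ and is not a leader. For $t_x=t\in I$ we have $\lambda=\lambda(t)$ and $\lambda(t)^p\le w_x^p\le G_{xy}^pe^{\xi_x/2}/t$. Applying~\eqref{eq:monotone} with $t'\in I$ tending to $\sup I$ gives $\lambda(t)^p\le4^pG_{xy}^pe^{\xi_x/2}/\sup I$ for all $t\in I$. Hence
\[
\int_I\lambda(t)^p\,dt\le4^pG_{xy}^p\,e^{\xi_x/2}.
\]
We now average over the rest of the seed, using $\E e^{\xi_x/2}=2$. A given point $y\in O\setminus\{x\}$ with $t_y=s$ is the earliest in $O\setminus\{x\}$ with probability $(1-s)^{N-2}$. By Cauchy--Schwarz and Lemma~\ref{lem:moment},
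\[
\E\big[\lambda^p\one\{x\in S,\ x\ne\ell_O\}\big]
\lesssim\sum_{y\in O\setminus\{x\}}d(x,y)^p\int_0^1(1-s)^{(N-2)/2}\,ds
=\frac2N\sum_{y\in O}d(x,y)^p .
\]
Summing over $x$ and using~\eqref{eq:leaders} proves~\eqref{eq:charge}.

Next we bound the distance from each leader to $S$. Since $w_z\ge v_z$, the set $S$ contains every $z$ with $v_z>\lambda$. Lemma~\ref{lem:cover} gives
\begin{align}
|O|\,d(\ell_O,S)^p&\lesssim T_O\,\lambda^p,\label{eq:near1}\\
|O|\,d(\ell_O,S)^p&\lesssim(1+T_O)^{3p}\,V_O+\lambda^p.\label{eq:near2}
\end{align}
Indeed, \eqref{eq:near1} follows from~\eqref{eq:cover1}, and it implies~\eqref{eq:near2} when $|O|=1$. For $|O|\ge2$, apply~\eqref{eq:cover2} with the integer $j=\lfloor|O|/2\rfloor\ge|O|/3$. At least $|O|-j\ge|O|/2$ points of $O$ are at distance at least $r_{\ell_O}(j,1)$ from $\ell_O$, so $|O|\,r_{\ell_O}(j,1)^p\le2V_O$.

Finally take $m=k$. There are $k$ leaders, so exactly $Q$ of them lie outside $S$. Applying~\eqref{eq:near2} to these leaders gives
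\[
\sum_xd(x,S)^p\lesssim\sum_O\big(V_O+|O|\,d(\ell_O,S)^p\big)\lesssim\sum_O(1+T_O)^{3p}V_O+\lambda^pQ .
\]
The right side has expectation $\lesssim\OPT$, by~\eqref{eq:leaders}, \eqref{eq:charge} and the independence of $T_O$ and $V_O$. Step~2 guarantees $d(x,c(x))\le d(x,S)\exp(1+\max_{z\in S}\xi_{xz}/\beta)$. By Lemma~\ref{lem:noise}, it multiplies the expected cost by at most $e^p(2k)^{2p/\beta}\le e^{3p}$.
\end{proof}

\subsection{Perturbation robustness at the approximation threshold}

We now reach the limit set by Theorem~\ref{thm:below}. The top $O(k)$ points of the ranking form a robust pool of candidates, and the pool is nearly as good as the leaders themselves. A noisy search within the pool then avoids any dependence on $n$.

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$ and $\rho>1$. Let $L(n)$ be the infimum of the sensitivities of $\rho$-approximations on $n$ points.
\begin{enumerate}
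\item[(a)] If $\rho>2^p$, then $L(n)=O(k)$, with a constant depending only on $p$ and $\rho$.
\item[(b)] If $\rho<2^p$, then $L(n)=\Theta(\log n)$, with constants depending only on $k$, $p$ and $\rho$.
\end{enumerate}
Both upper bounds are attained in time polynomial in $n$.
\end{theorem}

\begin{proof}
Let $b$ be a large integer, depending only on $p$ and $\rho$. In case~(a) put $m=\min\{n,k(1+b^2)\}$, and in case~(b) put $m=n$. Let $P$ consist of the $m$ points with the largest $w_x$, and let $\beta=2p+b\ln\big(2\binom mk\big)$. Add to the seed an independent exponential variable $\xi_B$ for every $k$-subset $B$ of $X$. Choose the $k$-subset $B$ of $P$ that minimizes
\[
\frac1p\ln\sum_xd(x,B)^p-\frac{\xi_B}\beta ,
\]
and assign each $x$ to the $z\in B$ that minimizes $\ln d(x,z)-\xi_{xz}/\beta$.

Consider an $\alpha$-perturbation and let $\epsilon=\ln\alpha$. By Lemma~\ref{lem:noise} and the bound $|\ln v_x-\ln v_x'|\le21\epsilon$, the pool changes with probability at most $84pm\epsilon$. It never changes if $m=n$. Given an unchanged pool, $B$ changes with probability at most $2\beta\epsilon$. Given an unchanged $B$, each point changes its center with probability at most $2\beta\epsilon$. So the sensitivity is at most $84pm+6\beta=O(k)$ in case~(a), and at most $6\beta=O(k\log n)$ in case~(b).

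Since $\binom mk\ge k$, Lemma~\ref{lem:noise} shows that each of the two noisy choices multiplies the expected cost by at most $e^{2p/b}$. If $m=n$, the approximation ratio is thus at most $e^{4p/b}$, which is less than $\rho$ for large $b$. With Theorem~\ref{thm:below}, this proves~(b).

It remains to treat case~(a) with $m<n$. We use the notation of Theorem~\ref{thm:main}(c) with $S=P$. Here $Q\ge m-k=kb^2$, so~\eqref{eq:charge} gives $\E\lambda^p\lesssim\OPT/(kb^2)$. Apply~\eqref{eq:near1} when $T_O\le b$, and~\eqref{eq:near2} otherwise. By the exponential tail of $T_O$,
\[
\E\sum_O|O|\,d(\ell_O,P)^p
\lesssim kb\,\E\lambda^p+\sum_O\E\big[(1+T_O)^{3p}\one\{T_O>b\}\big]\,\E V_O
\lesssim\frac{\OPT}b .
\]
Let $B_0$ be a $k$-subset of $P$ containing a nearest point of $P$ to each leader. By~\eqref{eq:leaders} and Minkowski's inequality,
\[
\Big(\E\sum_xd(x,B_0)^p\Big)^{1/p}\le\big(2+O(b^{-1/p})\big)\OPT^{1/p},
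\]
with a constant depending only on $p$. The approximation ratio is at most $e^{4p/b}(2+O(b^{-1/p}))^p$, which is less than $\rho$ for large $b$.
\end{proof}

\section{Conclusions}

Robustness to inaccurate distances does not require clusterable data. A randomized algorithm can provide it on every input, with a bound independent of the numbers of points and clusters, while approximating $k$-median or $k$-means within a constant factor. Some loss in cost is unavoidable. For a fixed number of clusters, the threshold is exactly $2^p$.

Several questions remain. The constant $A_p$ given by our proof is large, and we have not optimized it. We do not know whether ratios close to $2^p$ can be attained with sensitivity independent of $k$, or what happens at the ratio $2^p$ itself. The threshold was proved for general metrics with centers taken from the data, and it may be lower in Euclidean space.

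\newpage
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:cover}}

Write $g_z=r_z(1,t_z)K_z^2$, so that $v_z=t_z^{-1/p}g_zM_z^8$. We first show that the factor $K_z$ rules out long chains.

\begin{lemma}\label{lem:chain}
Let $d$ be a metric. For every $y\in X$ and $\mu>0$, there is a point $z$ with
\[
t_z\le t_y,\qquad d(y,z)\le12p\,\mu\,t_y^{1/p},\qquad t_z^{-1/p}g_z>\mu .
\]
\end{lemma}

\begin{proof}
Let $h=\mu t_y^{1/p}$. We claim that some $z$ with $t_z\le t_y$ and $d(y,z)\le6h$ satisfies $g_z>h$ or $t_z<t_y/2$. Suppose not, and let
\[
Z_i=\{z:\ t_z\le t_y,\ d(y,z)\le4h\cdot2^{-i}\}.
\]
We show by induction that $r_z(1,t_z)\le4^{-i}h$ for all $z\in Z_i$. For $i=0$ this follows from $g_z\le h$.

Let $z\in Z_{i+1}$ and $j=2^{i+1}$. Starting at $z$, move to the nearest earlier point $j$ times. A move that starts in $Z_i$ has length at most $4^{-i}h$, and $j$ such moves have total length at most $2h\cdot2^{-i}$. Since $d(y,z)\le2h\cdot2^{-i}$, the walk stays in $Z_i$. It visits $j$ distinct points earlier than $z$, so $r_z(j,t_z)\le2h\cdot2^{-i}=4h/j$. Every point with time less than $t_z/2$ is more than $6h$ from $y$, so $r_z(1,t_z/2)\ge4h$. Therefore $K_z\ge j$, and $r_z(1,t_z)=g_z/K_z^2\le4^{-(i+1)}h$.

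This completes the induction. As $y$ belongs to every $Z_i$, we get $r_y(1,t_y)=0$, a contradiction. The claim follows.

If the point $z$ given by the claim has $g_z>h$, then $t_z^{-1/p}g_z>\mu$ and we stop. Otherwise we repeat the argument from $z$, whose time is less than $t_y/2$. The process ends because $X$ is finite. The total distance traveled is at most $6h/(1-2^{-1/p})\le12ph$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Since $M_z\ge1$, Lemma~\ref{lem:chain} with $\mu=\lambda$ gives~\eqref{eq:cover1}. For~\eqref{eq:cover2}, put $R=r_y(m,1)$ and $\sigma=12p\lambda m^{-1/p}$, and define the nonincreasing function
\[
U(b)=R+d\big(y,\ S\cup\{z:t_z\le b/m\}\big).
\]
We claim that for every integer $a\ge2$,
\begin{equation}\label{eq:recursion}
U(a^2)\le(a+1)W,\qquad\text{where }W=U(a^3)+\sigma a^{-5}.
\end{equation}

Let $y'$ be the point that attains the distance in $U(a^3)$. If $y'\in S$, then $U(a^2)=U(a^3)$ and we are done. Otherwise $t_{y'}\le a^3/m$. Apply Lemma~\ref{lem:chain} to $y'$ with $\mu=\lambda/a^8$. It gives a point $z$ with
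\[
t_z\le a^3/m,\qquad d(y',z)\le\sigma a^{-5},\qquad v_z>\lambda(M_z/a)^8 .
\]
In particular $R+d(y,z)\le W$. If $z\in S$ or $t_z\le a^2/m$, then $U(a^2)\le W$.

In the remaining case, $M_z<a$ and $\lceil a^2/t_z\rceil\le m$. At least $m+1$ points, counting $y$, lie within distance $R$ of $y$, and all of them lie within distance $W$ of $z$. So $r_z(\lceil a^2/t_z\rceil,1)\le W$. The definition of $M_z$ now forces $r_z(1,t_z/a)<aW$. Thus some point with time less than $t_z/a\le a^2/m$ lies within distance $aW$ of $z$, which proves~\eqref{eq:recursion}.

Let $a_0=4$ and $a_{i+1}=\lfloor a_i^{3/2}\rfloor$. Then $a_{i+1}\ge2a_i$ and $U(a_i^3)\le U(a_{i+1}^2)$. The products $\Pi_i=\prod_{l<i}(a_l+1)$ satisfy $\Pi_i\le a_i^3$ by induction, since
\[
\Pi_{i+1}\le\tfrac54a_i^4\le\big(\tfrac78a_i^{3/2}\big)^3\le a_{i+1}^3 .
\]
Let $J$ be the first index with $a_J^2\ge mt_y$, so that $U(a_J^2)=R$. Either $J=0$ and $\Pi_J=1$, or $\Pi_J\le\frac54a_{J-1}^4\le\frac54(mt_y)^2$. In both cases $\Pi_J\le(1+mt_y)^3$. Iterating~\eqref{eq:recursion} gives
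\[
U(16)\le\Pi_JR+\sigma\sum_{i<J}\Pi_{i+1}a_i^{-5}
\le(1+mt_y)^3R+\tfrac54\sigma\sum_{i\ge0}a_i^{-1}
\le(1+mt_y)^3R+\sigma .
\]
By~\eqref{eq:cover1}, every point with time at most $16/m$ is within distance $16\sigma$ of $S$. Hence $d(y,S)\le(1+mt_y)^3R+17\sigma$, which is~\eqref{eq:cover2}.
\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
Fix $t_y=s$ and let $D=d(x,y)$. List the points of $Y=X\setminus\{x,y\}$ by increasing distance from $x$, breaking ties in a fixed way. For integers $a\ge3$ and $i\ge0$ we define events $\mathcal E_{a,i}$ that depend only on the times in $Y$.

For $i\ge1$, let $F_i=\{z\in Y:d(x,z)\le2^{-i}D\}$, and let $\tau_1<\tau_2<\cdots$ be the times of its points. The event $\mathcal E_{a,i}$ occurs if $F_i$ is nonempty and
\[
\big(|F_i|\ge a\ \text{ and }\ \tau_a\le2\tau_1\big)\qquad\text{or}\qquad|F_i|\,\tau_1\ge a .
\]
Given $\tau_a$, the $a-1$ earlier times are distributed as independent uniform points of $(0,\tau_a)$. So $\Pr[\mathcal E_{a,i}]\le2^{1-a}+e^{-a}$.

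The event $\mathcal E_{a,0}$ occurs if, for some $T\in\{\min(1,js):j=2,\dots,a\}$, one of the following holds:
\begin{itemize}
\item at least $a-1$ points of $Y$ have time less than $T$, and the first $a-1$ of these in the list all have time at least $T/4$;
\item the list has at least $\lceil a^2/T\rceil-1$ points, and its first $\lceil a^2/T\rceil-1$ points all have time at least $T/(2a)$.
\end{itemize}
For each $T$, the first has probability at most $(3/4)^{a-1}$, as one sees by conditioning on which points have time less than $T$. The second has probability at most $2e^{-a/2}$. Altogether,
\begin{equation}\label{eq:tails}
\Pr[\mathcal E_{a,i}]\le4a(3/4)^a\qquad\text{for all }a\ge3\text{ and }i\ge0 .
\end{equation}

Now let $t_x=t\in(s,1)$ be arbitrary, and put $B=\max\{K_x,M_x\}$. Since $y$ is earlier than $x$, we have $r_x(1,t)\le D$. Suppose that $B>2$. Then there is an integer $a\ge B$ for which one of the following holds, with a finite right side:
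\[
\text{(K)}\quad r_x(1,t/2)>2r_x(a,t),
\qquad\qquad
\text{(M)}\quad r_x(1,t/a)>2r_x(\lceil a^2/t\rceil,1).
\]
Let $r$ be the left side of this inequality, and note that $r\ge r_x(1,t)$. We show that for some $i\ge0$, the event $\mathcal E_{a,i}$ occurs and $r_x(1,t)\le2^{1-i}D$.

First suppose that $r\le D$. Choose $i\ge1$ with $2^{-i}D<r\le2^{1-i}D$. Then $F_i$ contains every point other than $x$ within distance $r/2$ of $x$, and all its points are at distance less than $r$ from $x$. In case~(K), $F_i$ has at least $a$ points with time less than $t$ and none with time less than $t/2$. In case~(M), $|F_i|\ge a^2/t$ and $\tau_1\ge t/a$. In both cases $\mathcal E_{a,i}$ occurs.

Next suppose that $r>D$. Then $y$ is not among the points that define $r$, so $s\ge t/2$ in case~(K) and $s\ge t/a$ in case~(M). Thus $s<t\le as$, and one of the values $T$ above satisfies $T/2<t\le T$. In case~(K), at least $a-1$ points of $Y$ with time less than $T$ are at distance less than $r$ from $x$. All points of $Y$ at such distances have time at least $t/2>T/4$. In case~(M), at least $\lceil a^2/T\rceil-1$ points of $Y$ are at distance less than $r$ from $x$. All points of $Y$ at such distances have time at least $t/a>T/(2a)$. In both cases $\mathcal E_{a,0}$ occurs.

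Since $K_x^2M_x^8\le B^{10}$, and the events do not depend on $t$, we conclude that
\[
G_{xy}\le D\Big(2^{10}+\sum_{a\ge3}\sum_{i\ge0}a^{10}\,2^{1-i}\,\one\{\mathcal E_{a,i}\}\Big).
\]
By~\eqref{eq:tails} and Minkowski's inequality, the $L^{2p}$ norm of the expression in parentheses is bounded by a constant depending only on $p$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} M.~Ackerman and J.~Moore. When is clustering perturbation robust? arXiv:1601.05900, 2016.
\bibitem{Resilient} S.~Ahmadian, M.~Bateni, H.~Esfandiari, S.~Lattanzi, M.~Monemizadeh, and A.~Norouzi-Fard. Resilient $k$-clustering. In \emph{KDD}, 2024.
\bibitem{AMM} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev. Algorithms for stable and perturbation-resilient problems. In \emph{STOC}, 2017.
\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability. \emph{Information Processing Letters}, 2012.
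\bibitem{BalcanLiang} M.-F.~Balcan and Y.~Liang. Clustering under perturbation resilience. \emph{SIAM Journal on Computing}, 2016.
\bibitem{Bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? \emph{Combinatorics, Probability and Computing}, 2012.
\bibitem{CM} G.~Carlsson and F.~M\'emoli. Characterization, stability and convergence of hierarchical clustering methods. \emph{Journal of Machine Learning Research}, 2010.
\bibitem{CGJKV} A.~Czumaj, G.~Gao, S.~H.-C.~Jiang, R.~Krauthgamer, and P.~Vesel\'y. Fully-scalable MPC algorithms for clustering in high dimension. arXiv:2307.07848, 2024.
\bibitem{CJJLW} A.~Czumaj, S.~H.-C.~Jiang, Y.~Jin, J.~Lou, and W.~Wang. Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds. arXiv:2604.00954, 2026.
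\bibitem{DLT} N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 2007.
\bibitem{EMMZ} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis. Optimal approximation--smoothness tradeoffs for soft-max functions. In \emph{NeurIPS}, 2020.
\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
\bibitem{Kleinberg} J.~Kleinberg. An impossibility theorem for clustering. In \emph{NIPS}, 2002.
\bibitem{KY} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems. In \emph{FOCS}, 2023.
\bibitem{Li} S.~Li, W.~He, R.~Bai, and P.~Peng. Average sensitivity of hierarchical $k$-median clustering. arXiv:2507.10296, 2025.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{MP} R.~Mettu and C.~G.~Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 2003.
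\bibitem{Meyerson} A.~Meyerson. Online facility location. In \emph{FOCS}, 2001.
\bibitem{Coresets} Resilient coresets and clustering. In \emph{ICML}, 2026. \texttt{icml.cc/virtual/2026/poster/65810}.
\bibitem{RL} A.~Rodriguez and A.~Laio. Clustering by fast search and find of density peaks. \emph{Science}, 2014.
\bibitem{YI} Y.~Yoshida and S.~Ito. Average sensitivity of Euclidean $k$-clustering. In \emph{NeurIPS}, 2022.
\end{thebibliography}
\end{document}
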